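\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\eff}{\mathit{eff}}
\newcommand{\err}{\mathit{err}}
\newcommand{\arity}{\mathit{arity}}
\newcommand{\msam}{M_{\mathit{SAM}}}

\title{A Short Proof of Safe Learnability for Lifted Action Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans with a learned action model needs two guarantees: its plans should never fail, and it should usually be able to find one. Juba, Le, and Stern proved that their Safe Action Model (SAM) Learning algorithm provides both in lifted domains, given $(2N\ln 3+\ln\frac1\delta)/\epsilon$ trajectories, where $N$ is the number of parameter-bound fluents. We give a simpler proof. It consists of one set identity and one union bound, applied directly to the sampled problems. It needs no loop invariant, no distribution over trajectories, and no intermediate notion of an adequate model. The proof also halves the leading term to $N\ln 3$ and allows the example plans to be chosen by an adversary who sees the whole sample. We show that $\ln 3$ is the best constant in a bound of this form.
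\end{abstract}

\section{Introduction}

A classical planner must be told the preconditions and effects of every action. When these are learned from recorded executions, a mistake in the learned model can produce a plan that fails. \citet{sj17} proposed to avoid this by learning a \emph{safe} model, which permits an action only where its outcome is certain. Such a model may leave some solvable problems unsolved, so the question is how many recorded executions make this rare.

\citet{jls21} answered this question for lifted domains. Their main theorem (Theorem~5 there) says that SAM Learning returns a safe model that, with probability at least $1-\delta$, solves all but an $\epsilon$ fraction of problems, after a number of trajectories that does not depend on the number of objects. They first establish safety by an induction over the algorithm's loop and a further argument about the effects it misses. They then call a model \emph{adequate} if it can usually execute the trajectory that the demonstrating planner would produce for a new problem. Finally, they show that the learned model is probably adequate, and use safety to pass from adequacy to solvability.

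In this work, we show that the detour through new trajectories is unnecessary. The learned model solves the problems it was trained on, and the set of problems it solves is one of at most $3^N$ sets fixed in advance. The theorem follows at once from these two facts. Both of them, as well as safety, come from a single identity: the learned effects are the real effects minus the learned preconditions.

The ingredients have precedents. For grounded domains, the identity is a variant of a lemma of \citet{as24}, and the union bound is the Occam argument of \citet{behw87}. Our contribution is the direct route from the identity to the theorem, together with the stronger statement it gives. No earlier result is assumed. The complete argument consists of the proofs of Lemma~\ref{lem:id} and Theorems~\ref{thm:safe} and~\ref{thm:main}.

\section{Background and Problem Definition}

We work in the setting of \citet{jls21}: deterministic actions, fully observed states, and finite sets $T$ of types, $\mathcal F$ of lifted fluents, and $\mathcal A$ of lifted actions.

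\subsection{Lifted and Grounded Literals}

Each lifted fluent or action $X$ has a list of typed parameters, $\arity(X,t)$ of which have type $t$. Filling the parameters of a lifted fluent with objects of the right types gives a \emph{grounded fluent}. Filling them instead with parameters of an action $A$, again of the right types, gives a \emph{parameter-bound fluent} of $A$. Summed over all actions, the number of parameter-bound fluents is
\[
N=\sum_{A\in\mathcal A}\sum_{F\in\mathcal F}\prod_{t\in T}\arity(A,t)^{\arity(F,t)}\qquad(0^0=1).
\]
A \emph{literal} is a fluent or a negated fluent. A set of literals is \emph{conflict-free} if it contains at most one literal of each fluent. A \emph{state} contains exactly one literal of each grounded fluent.

\subsection{Lifted and Grounded Actions}

A \emph{grounded action} $a=\tuple{A,b}$ consists of a lifted action and a type-respecting \emph{binding} $b$ of its parameters to objects. By substitution, $b$ maps parameter-bound literals of $A$ to grounded literals. We write $b(X)$ and $b^{-1}(S)$ for images and preimages under this map. Like the original theorem, we make the \emph{injective action binding assumption}: every grounded action binds distinct parameters to distinct objects. Distinct parameter-bound literals then have distinct groundings, so $b^{-1}(b(X))=X$.

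An \emph{action model} $M$ gives each of its actions $A$ a set $\pre_M(A)$ and a conflict-free set $\eff_M(A)$ of parameter-bound literals. The action $a=\tuple{A,b}$ is \emph{applicable} in a state $s$ if $b(\pre_M(A))\subseteq s$. Its outcome $a_M(s)$ is the state obtained by making the literals of $b(\eff_M(A))$ true and leaving the other fluents unchanged. In other words, $a_M(s)$ is the unique state satisfying
\begin{equation}\label{eq:step}
a_M(s)\setminus s=b(\eff_M(A))\setminus s .
\end{equation}
Actions that $M$ omits are never applicable.

\subsection{Domains and Problems}

A \emph{problem} specifies a finite set of objects, a start state, and a set of goal literals. A model $M$ \emph{solves} the problem if some sequence of actions, each applicable in turn according to $M$, leads from the start state to a state containing the goal. The domain has an unknown \emph{real} model $M^*$, whose preconditions and effects we denote by $\pre^*$ and $\eff^*$. A \emph{solution} is such a sequence for $M^*$. Its \emph{trajectory} records a \emph{triplet} $\tuple{s,a,s'}$ for each step, where $s'=a_{M^*}(s)$.

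\begin{definition}[Safe Action Model]
A model $M$ is safe if, whenever $a$ is applicable in $s$ according to $M$, it is also applicable according to $M^*$ and $a_M(s)=a_{M^*}(s)$.
\end{definition}

Every plan found with a safe model is therefore a solution.

\section{Conservative Planning for Lifted Domains}

\subsection{SAM Learning}

SAM Learning \citep[Algorithm~1]{jls21} considers each lifted action $A$ observed in the given trajectories. It keeps as preconditions the parameter-bound literals that held before every use of $A$, and it takes as effects those that became true in some use:
\begin{equation}\label{eq:sam}
\pre(A)=\bigcap b^{-1}(s),\qquad \eff(A)=\bigcup b^{-1}(s'\setminus s).
\end{equation}
Both operations range over the observed triplets $\tuple{s,\tuple{A,b},s'}$. Unobserved actions are omitted. We denote the resulting model by $\msam$.

\begin{lemma}\label{lem:id}
For every observed action $A$, we have $\eff(A)=\eff^*(A)\setminus\pre(A)$.
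\end{lemma}
\begin{proof}
By Eq.~\ref{eq:step}, each observed triplet satisfies $s'\setminus s=b(\eff^*(A))\setminus s$. Since $b$ is injective, $b^{-1}(s'\setminus s)=\eff^*(A)\setminus b^{-1}(s)$. Take the union over the triplets and apply De Morgan's law.
\end{proof}

\subsection{Safety Property}

\begin{theorem}\label{thm:safe}
$\msam$ is safe.
\end{theorem}
\begin{proof}
Let $A$ be observed and suppose $b(\pre(A))\subseteq s$. The real preconditions held in every observed triplet, so $\pre^*(A)\subseteq\pre(A)$, and $\tuple{A,b}$ is applicable in $s$ according to $M^*$. Lemma~\ref{lem:id} and $b(\pre(A))\subseteq s$ give $b(\eff(A))\setminus s=b(\eff^*(A))\setminus s$, so the two outcomes agree by Eq.~\ref{eq:step}.
\end{proof}

\subsection{An Example}

Suppose $\mathit{Reset}(x)$ has no real preconditions and has the real effects $\mathit{on}(x)$ and $\neg\mathit{faulty}(x)$. If we see it applied once, to a device that is off and not faulty, the learned preconditions are $\neg\mathit{on}(x)$ and $\neg\mathit{faulty}(x)$, and the only learned effect is $\mathit{on}(x)$. The missing effect is harmless because it is required to hold already. If we later see a faulty device being reset, $\neg\mathit{faulty}(x)$ leaves the preconditions and joins the effects at the same moment.

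\section{Sample Complexity Analysis}

Let $\mathcal P_D$ be a distribution over the solvable problems of the domain. For a model $M$, let $\err(M)$ be the probability that $M$ does not solve a problem drawn from $\mathcal P_D$.

\begin{theorem}\label{thm:main}
Assume injective action binding, let $\epsilon,\delta\in(0,1)$, and draw problems $P_1,\dots,P_m$ independently from $\mathcal P_D$, where
\[
m\ge\frac1\epsilon\Big(N\ln 3+\ln\frac1\delta\Big).
\]
With probability at least $1-\delta$, for every choice of one solution to each $P_i$, SAM Learning on the resulting trajectories returns a safe model with $\err(\msam)\le\epsilon$.
\end{theorem}

Theorem~5 of \citet{jls21} is the special case in which $m\ge(2N\ln3+\ln\frac1\delta)/\epsilon$ and the solutions come from independent runs of one, possibly randomized, planner. For $N=6$ and $\epsilon=\delta=0.05$, their bound asks for 324 trajectories and Theorem~\ref{thm:main} asks for 192.

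\begin{proof}
Safety is Theorem~\ref{thm:safe}. There are $3^N$ ways to choose a conflict-free set $Q_A$ of parameter-bound literals for every $A\in\mathcal A$. For each choice $Q$, define a model $M_Q$ by
\[
\pre_{M_Q}(A)=Q_A,\qquad \eff_{M_Q}(A)=\eff^*(A)\setminus Q_A .
\]
These models do not depend on the sample. If $\err(M_Q)>\epsilon$, then $M_Q$ solves all of $P_1,\dots,P_m$ with probability at most $(1-\epsilon)^m\le e^{-\epsilon m}\le\delta/3^N$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:occam}
\text{every $M_Q$ that solves $P_1,\dots,P_m$ has $\err(M_Q)\le\epsilon$.}
\end{equation}

Now choose any solutions. The model $\msam$ solves every $P_i$, because each recorded step is applicable by Eq.~\ref{eq:sam} and has its recorded outcome by safety. Set $Q_A=\pre(A)$ if $A$ is observed, and $Q_A=\eff^*(A)$ otherwise. These sets are conflict-free, the first because it is contained in some $b^{-1}(s)$. By Lemma~\ref{lem:id}, $M_Q$ is $\msam$ together with some actions that have no effects. Such actions can be deleted from any plan, so the two models solve the same problems, and (\ref{eq:occam}) gives $\err(\msam)=\err(M_Q)\le\epsilon$.
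\end{proof}

\subsection{Tightness of the Constant}

The proof of the main theorem is now complete. As a complement, we show that the coefficient of $N$ cannot be lowered while the rest of the bound stays as it is.

\begin{theorem}\label{thm:tight}
For every $0<c<\ln 3$, Theorem~\ref{thm:main} becomes false if $\ln 3$ is replaced by $c$, even when all the example solutions are shortest solutions.
\end{theorem}
\begin{proof}
Let $n$ be a positive multiple of $3$. The domain has parameterless fluents $g,f_1,\dots,f_n$ and one parameterless action $A$, with no preconditions and the single effect $g$. Thus $N=n+1$. Put $k=2n/3$ and $K=\binom nk2^k$. Since $K$ is the largest term in the expansion of $(1+2)^n$, we have $K\ge 3^n/(n+1)$, and we may fix $n$ so that $K>2e^{cN+1}$. Next fix $\lambda>cN$ so that $2n\exp(-\lambda/2^{k+1})\le\frac12$. For an integer $m\ge2(\lambda+1)$, set
\[
\epsilon=\frac\lambda m,\qquad \delta=e^{cN-\lambda},\qquad \eta=\frac{\lambda+1}m,\qquad q=\frac{\eta}{1-2^{-k}}\le 1 .
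\]
Then $m=(cN+\ln\frac1\delta)/\epsilon$. A random problem starts with $g$ false and the $f_i$ uniformly random. Independently, its goal is $\{g\}$ with probability $q$ and is empty otherwise. The shortest solution uses $A$ once in the first case and is empty in the second.

Fix one of the $K$ conflict-free sets $R$ of $k$ literals over the $f_i$. With probability $(1-\eta)^m$, every sampled problem with goal $\{g\}$ starts in a state containing $R$. Condition on this event; the samples remain independent. For each literal over the other $n-k$ fluents $f_i$, a given sample shows $A$ applied with that literal true with probability at least $q/2^{k+1}$. Since $qm\ge\lambda$, all these literals are so observed with probability at least $1-2n\exp(-\lambda/2^{k+1})\ge\frac12$. In that case $\pre(A)=R\cup\{\neg g\}$, and $\err(\msam)=q(1-2^{-k})=\eta>\epsilon$.

These outcomes are disjoint for distinct $R$, so $\Pr[\err(\msam)>\epsilon]\ge\frac K2(1-\eta)^m$. As $m\to\infty$, the right side tends to $\frac K2e^{-\lambda-1}>\delta$. Any sufficiently large $m$ is therefore a counterexample.
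\end{proof}

\section{Related Work}

The algorithm, the theorem, and the closest proof are due to \citet{jls21}. Their safety proof already observes that a real effect missed by the algorithm remains a learned precondition. \citet{as24} study grounded models through version spaces. Their Lemma~8, also proved with De Morgan's law, expresses the learned effects as the intersection of the post-states minus the learned preconditions. This implies the grounded case of Lemma~\ref{lem:id}, and they use it to prove safety (their Theorem~11). Here the same identity also supplies the fixed family of models behind the sample bound.

The sample bounds of \citet{sj17}, \citet{jls21}, and \citet[Theorem~4.3]{mssj24} all bound the probability that the learned model rejects a newly drawn trajectory. Stern and Juba already count only preconditions, but they handle unobserved actions with a frequency threshold and a separate lemma, dividing both $\epsilon$ and $\delta$ between two kinds of failure. Juba, Le, and Stern count preconditions and effects independently, which gives $3^{2N}$ models. Working with problems avoids both complications. In particular, replacing an unobserved action by an action without effects changes which trajectories are executable, but not which problems are solvable. The earlier analyses also need the rule that pairs problems with plans to be fixed before sampling, whereas the event (\ref{eq:occam}) does not mention the example plans at all.

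The precondition rule in Eq.~\ref{eq:sam} is the elimination algorithm of \citet{v84}. The union bound, which our proof shares with the three analyses above, is that of \citet{behw87}. PAC analyses of learning from random problems and their solutions appear earlier in speedup learning \citep{tn96}. Padding a distribution with empty goals, as in Theorem~\ref{thm:tight}, is a standard lower-bound device, used for conditional effects by \citet[Theorem~4.4]{mssj24}.

\section{Relaxing the Assumptions}

We used injectivity for two purposes: to invert the observed bindings in Lemma~\ref{lem:id}, and to ensure that grounded effects are conflict-free, so that outcomes are states. The proofs of Theorems~\ref{thm:safe} and~\ref{thm:main} are therefore unchanged if only the example trajectories are required to have injective bindings, provided that every grounded action of the domain has conflict-free real effects.

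\section{Conclusion and Future Work}

The safety and sample complexity of SAM Learning follow from one identity for the learned effects and one union bound over sets of solvable problems. This argument allows arbitrary example solutions and gives the best coefficient of $N$ for a bound of its form. A natural next step is to see whether counting sets of solvable problems also simplifies the analyses for conditional effects and partial observability.

\end{document}
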